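# Simple tests determine the worst-case price of missing labels

Claude

*Autonomous unpublished manuscript*

**Abstract** How many partially labelled examples can replace $n$ labelled ones? Sechidis and Brown gave an asymptotic answer for the $G$-test, in the form of a correction factor. We give a finite-sample answer in the worst case over *all* testing, selection and ranking problems with a single correct answer. For categorical data, and any convex model of the data and its missingness, the worst case is a test between two known distributions, up to absolute constants in both sample sizes. Approximate recovery in an $\ell_1$ distance is included, with the tolerance multiplied by a constant. We evaluate this price for binary labels missing not at random, when the labelling probabilities are at most $1/2$ and known only within bounds. It ranges from linear to quadratic in $n$, and becomes infinite beyond an explicit threshold. Finally, with a known labelling rate and conditional class probability bounded away from one, we give an exact correction factor valid for every statistic. The results concern sample size, not running time.

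**Keywords** Semi-supervised · Positive unlabelled · Feature selection · Missing not at random · Comparison of experiments

## 1 Introduction

Sechidis and Brown (2017) studied feature selection after every missing label has been set to zero, or every one has been set to one. They showed that, under class-dependent missingness, a $G$-test with such a *surrogate* label regains its local asymptotic power when the sample is enlarged by a factor $1/\kappa$. Their wider aim was to select features as though no label were missing.

The factor $\kappa$ compares how well two data sources separate *two* nearby distributions. Feature selection is rarely a choice between two distributions. Finding a Markov blanket, for example, means separating large non-convex families, and two-point calculations can greatly underestimate the data needed. There is no evident reason why a factor computed from pairs should apply to such problems. This leaves two questions.

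Q1. Universality: "*Does a correction computed from pairs of distributions suffice for every testing, selection and ranking problem?*"

Q2. Prior knowledge: "*If labelling depends on both the features and the class, how much must we know about it, and how much more data do we need?*"

The second question was left open by Sechidis and Brown (2017, Sect. 7.2). We answer the first for convex models, and use the answer to resolve the second for bounded labelling probabilities.

### 1.1 Summary of results

All variables are categorical. No constant depends on the number of features or on their arities.

#### Results on arbitrary missingness mechanisms

Section 3 proves a *two-point principle* for any convex model. Suppose that $N$ incomplete examples solve every test between two known distributions that $18000n$ complete examples solve. Then:

- $18N$ incomplete examples solve every problem with a single correct answer that $n$ complete examples solve. The hypotheses may be non-convex and arbitrarily many.
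- The same holds for recovery within an $\ell_1$ distance, with the tolerance multiplied by 60.

The constants are not optimised. The principle fails without convexity, and it fails for problems with many unrelated correct answers.

#### Results on labels missing not at random

Section 4 reduces the price of missing binary labels to a one-dimensional minimisation. For example, let the labelling probability of class $y$ be an unknown function of the features with values in $[(1-\rho_y)b,\,b]$, where $0<b\le 1/2$. With no restriction on the data distribution, and $n\ge480$:

- If $n\rho_0\rho_1$ is below a small constant, the price is of order $\big(n+n^2\max(\rho_0,\rho_1)^2\big)/b$.
- If $n\rho_0\rho_1$ is above a large constant, no sample size suffices.

Only the *product* of the uncertainties must be small. Knowledge about one class compensates for ignorance about the other.

#### Results on exact correction factors

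Section 5 assumes a known, constant labelling rate for the positives, and $p(y=1\mid\mathbf x)\le\bar\eta<1$. Evaluate the factor $\kappa$ of Sechidis and Brown at $\bar\eta$. Then $\lceil n/\kappa\rceil$ surrogate examples reproduce *any* statistic of $n$ labelled examples, with the same mean and no larger variance. This factor is optimal.

## 2 Background

### 2.1 Missing labels as a convex model

Let $\mathbf X$ be the features, $Y\in\{0,1\}$ the label, and $S$ the indicator that the label is recorded. We observe $\tilde Y$, which equals $Y$ if $S=1$ and "?" otherwise. The surrogates $\tilde Y_0$ and $\tilde Y_1$ replace "?" by 0 and by 1.

A joint law $\theta$ of $(\mathbf X,Y,S)$ determines the law $P_\theta$ of $(\mathbf X,Y)$ and the law $Q_\theta$ of $(\mathbf X,\tilde Y)$. Both depend linearly on $\theta$, which motivates the following definition.

**Definition 1** (*Convex model*) A convex model is a convex set $\Theta$ with two affine maps, $\theta\mapsto P_\theta$ and $\theta\mapsto Q_\theta$, into distributions on finite sets. Independent draws from $P_\theta$ are *ideal* examples. Independent draws from $Q_\theta$ are *actual* examples.

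The definition also covers multi-class labels, label noise and missing features. The mechanism may be unknown, provided that the allowed joint laws form a convex set.

### 2.2 Testing, selection and ranking as tasks

**Definition 2** (*Task*) A task consists of an arbitrary subset $\Theta_0\subseteq\Theta$, a finite set of answers $\Omega\subset\mathbb R^m$, and a target $\psi:\Theta_0\to\Omega$. A possibly randomised procedure *solves it to radius $r\ge0$* if, for every $\theta\in\Theta_0$, its output $a\in\Omega$ satisfies $\|a-\psi(\theta)\|_1\le r$ with probability at least $2/3$.

The set $\Theta_0$ carries any assumptions we wish to make, such as sparsity, faithfulness or a minimum effect size.

- For a hypothesis test, $\Omega=\{0,1\}$ and $r=0$. The test is *simple* if $\Theta_0$ has two elements.
- For Markov blanket discovery, $\psi$ is the indicator vector of the blanket, and $r$ counts the features wrongly included or omitted.
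- For feature ranking, $\psi$ lists the pairwise comparisons, and $r$ bounds the Kendall distance.

Euclidean errors are covered too, since finite Euclidean sets embed isometrically in $\ell_1$.

**Definition 3** (*Price*) The price $N^*(n)$ is the least $N$ such that, for all $r$, every task solvable to radius $r$ from $n$ ideal examples is solvable to radius $60r$ from $N$ actual examples. The number $N_2(n)$ is defined in the same way for simple tests only. Either is $\infty$ if no such $N$ exists.

For exact recovery, $r=0$ and no accuracy is lost.

### 2.3 Related work

Natarajan et al. (2013) remove label noise from a loss function using unbiased weights. Van Rooyen and Williamson (2015) extend this to general corruptions and ask how clean and corrupted samples should be compared. They give upper bounds for empirical risk minimisation, and lower bounds from two-point tests. Section 5 uses the same weights, together with the decomposition of Hoeffding (1948).

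Pairs of distributions are known to govern tests between *convex hypotheses* (Le Cam 1973) and the estimation of *linear functionals* (Donoho and Liu 1991; Polyanskiy and Wu 2019). They do not govern the sample complexity of our tasks. We show that they still govern the worst-case exchange rate between two data sources. Mu et al. (2021) compare experiments in large samples when there are two states.

The closest technique is tensorisation of the *less noisy* order of Körner and Marton (1977); see Polyanskiy and Wu (2017, Proposition 14), and Makur and Polyanskiy (2018) for its $\chi^2$ characterisation. Polyanskiy and Wu (2018) use it to prove impossibility results by comparison with erasures. Hirche et al. (2022) study approximate orders for quantum channels.

Our replacement of one observation at a time comes from this literature. Exact domination, however, fails even for unrestricted positive-unlabelled data. We show that only pairs at distance about $1/n$ need to be compared, which gives a condition that is necessary as well as sufficient.

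Bounded labelling probabilities are a standard sensitivity model, used for particular estimation problems by Aronow and Lee (2013) and Ma et al. (2024).

## 3 The two-point principle

### 3.1 Comparing data sources on pairs

We use Le Cam's distance, with $0/0=0$:
$$D(p,p')=\frac12\sum_z\frac{(p(z)-p'(z))^2}{p(z)+p'(z)}.$$
Write $D_P(\theta,\theta')=D(P_\theta,P_{\theta'})$, and define $D_Q$ likewise. Appendix A collects the properties we need.

**Definition 4** (*Two-point modulus*) For $\delta>0$,
$$\omega(\delta)=\inf\{D_Q(\theta,\theta'):\ \theta,\theta'\in\Theta,\ D_P(\theta,\theta')\ge\delta\}.$$
We take $\inf\emptyset=\infty$, $1/\infty=0$ and $1/0=\infty$.

### 3.2 From pairs to all tasks

**Theorem 1** (Convex models: which tasks suffer most from incomplete data?) *In every convex model, for every $n\ge1$,*
$$\frac1{18\,\omega(3/n)}\ \le\ N_2(n)\ \le\ N^*(n)\ \le\ \frac1{\omega\big(1/(6000n)\big)}.$$
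*In particular, $N_2(n)\le N^*(n)\le 18\,N_2(18000n)$.*

*Proof* See Appendix B.1. □

The idea is to place a prior on $\Theta_0$ and condition on all observations but one. What the remaining observation reveals about a binary property of $\theta$ is exactly a distance between two mixtures. By convexity, both mixtures belong to $\Theta$. We can therefore exchange ideal observations for actual ones, one at a time.

When the two distances are comparable, the theorem also determines the cost of each individual task.

**Corollary 1** (Convex models: individual tasks) *Suppose $\lambda_1D_P\le D_Q\le\lambda_2D_P$ on all pairs, with $\lambda_1>0$. For any task at radius zero, the optimal numbers $n$ of ideal examples and $N$ of actual examples satisfy*
$$\frac{n}{6000\lambda_2}\le N\le\frac{6000\,n}{\lambda_1}.$$

*Proof* Use $\omega(\delta)\ge\lambda_1\delta$ in Theorem 1, then exchange the roles of $P$ and $Q$. □

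### 3.3 Limits of the principle

**Proposition 1** (Both restrictions are needed)

1. *For each even $K$, there is a non-convex model with a $K$-valued feature in which $D_Q\ge D_P/3$ on all pairs, yet a test solvable from one ideal example needs at least $\sqrt{K/3}$ actual examples.*
2. *For each $d\ge32$, there is a problem of selecting one of $d$ features, with many correct answers, that four labelled examples solve. It needs more than $\sqrt{d/8}$ positive-unlabelled examples, even with known labelling rate $1/4$.*

*Proof* See Appendix B.2. □

## 4 Application 1: Labels missing not at random

### 4.1 A universal correction factor

Fix $b_0,b_1\in[0,1/2]$, $\rho_0,\rho_1\in[0,1]$ and $\gamma\in[0,1/4]$. Assume that some feature takes at least two values. Let $\Theta$ contain all laws satisfying
$$(1-\rho_y)\,b_y\le p(s=1\mid\mathbf x,y)\le b_y,\qquad p(y\mid\mathbf x)\ge\gamma, \tag{1}$$
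wherever these probabilities are defined. Clearing denominators makes the constraints linear in $\theta$, so the model is convex.

Setting $\rho_0=\rho_1=0$ gives class-dependent missingness (MAR-C) with known rates. Setting $b_0=0$ gives positive-unlabelled data. Setting $\gamma=0$ leaves the law of $(\mathbf X,Y)$ unrestricted.

**Definition 5** (*Universal correction factor*) For $0<\delta\le1/4$, let
$$\kappa^*(\delta)=\inf_{\substack{y\in\{0,1\}\\ \max(\gamma,\delta)\le t\le1/2}}\Big\{b_y\,\mathbb I[\rho_y^2t\le\delta]+b_{1-y}\,t\,\mathbb I[\rho_{1-y}^2\le\delta t]\Big\}. \tag{2}$$

To read the formula, consider a region where the rarer class $y$ has probability $t$. About $1/\delta$ ideal examples measure $t$ to accuracy $\sqrt{\delta t}$. Counting the labelled members of class $y$ has bias up to $\rho_yt$. Counting the other class and subtracting has bias up to $\rho_{1-y}$. Each indicator asks whether one route is accurate enough, and its coefficient is that route's efficiency.

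**Theorem 2** (MNAR: the price of missing labels) *There are absolute constants $c,C>0$ such that, in model (1) and for $n\ge480$,*
$$\frac{n}{270\,\kappa^*(120/n)}\ \le\ N^*(n)\ \le\ \frac{Cn}{\kappa^*(c/n)}.$$
*The lower bound already holds for simple tests of whether one binary feature is independent of the label.*

*Proof* See Appendix B.3. □

### 4.2 How much prior knowledge is needed?

We write $\asymp$ for equality up to absolute constant factors.

**Corollary 2** (Three labelling scenarios) *Let $n\ge480$ and $\tau=\max(\gamma,1/n)$. In model (1), for absolute constants $c',C'>0$:*

1. ***Known rates.*** *If $\rho_0=\rho_1=0$, then*
$$N^*(n)\asymp\frac{n}{\min(b_0,b_1)+\tau\max(b_0,b_1)}.$$
2. ***Positive-unlabelled data.*** *Let $b_0=0<b_1$. If $n\rho_1^2\le c'\tau$, then $N^*(n)\asymp n/(b_1\tau)$. If $n\rho_1^2>C'\tau$, then $N^*(n)=\infty$.*
3. ***Both classes labelled.*** *Let $b_0=b_1=b>0$ and $\gamma=0$. If $n\rho_0\rho_1\le c'$, then*
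$$N^*(n)\asymp\frac{n+n^2\max(\rho_0,\rho_1)^2}{b}.$$
*If $n\rho_0\rho_1>C'$, then $N^*(n)=\infty$.*

*Proof* See Appendix B.4. □

Thus, at a known constant labelling rate, losing every negative label at most squares the sample size of a task. If both conditional class probabilities are bounded away from zero, it costs only a constant factor.

Under uncertain rates, all three strategies of Sechidis and Brown can discard essential information.

**Corollary 3** (MNAR: when the simple strategies are not enough) *Take $b_0=b_1=1/2$, $\gamma=0$, $\rho_0=n^{-1/4}$ and $\rho_1=c'n^{-3/4}$, with $n$ sufficiently large. Then $N^*(n)\asymp n^{3/2}$. The price is infinite if we keep only $(\mathbf X,\tilde Y_0)$, only $(\mathbf X,\tilde Y_1)$, or only the labelled examples.*

*Proof* See Appendix B.4. □

## 5 Application 2: An exact correction factor for any algorithm

Theorem 1 proves that a procedure exists. With a known labelling rate, we can construct one and identify the exact factor.

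### 5.1 Reproducing a statistic

Assume $p(s=1\mid\mathbf x,y=1)=b$ for a known $b\in(0,1]$. The negatives may be labelled by any mechanism, since we use only $\tilde Y_0$. The results for $\tilde Y_1$ are symmetric.

Define weights $w(1\mid\tilde y)=\tilde y/b$ and $w(0\mid\tilde y)=1-\tilde y/b$. Let $\varphi$ be a real function of $n$ labelled examples. From $N\ge n$ surrogate examples, compute
$$U_\varphi=\operatorname*{average}_{i_1,\dots,i_n\text{ distinct}}\ \sum_{y\in\{0,1\}^n}\varphi\big((\mathbf x^{i_1},y_1),\dots,(\mathbf x^{i_n},y_n)\big)\prod_{j=1}^n w(y_j\mid\tilde y_0^{\,i_j}). \tag{3}$$

**Theorem 3** (Known rate: one factor for every statistic) *We always have $\mathbb EU_\varphi=\mathbb E\varphi$.*

1. *Suppose $p(y=1\mid\mathbf x)\le\bar\eta$ for all $\mathbf x$, where $0<\bar\eta<1$, and put $\kappa=b(1-\bar\eta)/(1-b\bar\eta)$. If $N\ge n/\kappa$, then*
$$\operatorname{Var}U_\varphi\le\frac{n}{\kappa N}\operatorname{Var}\varphi.$$
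*No unbiased construction from these data achieves a smaller factor for all such distributions and all $\varphi$.*
2. *For any distribution, if $0\le\varphi\le1$, then $\operatorname{Var}U_\varphi\le\exp\big(5n^2/(bN)\big)-1$.*

*Proof* See Appendix B.5. □

This $\kappa$ is the factor in Theorem 4 of Sechidis and Brown (2017), with $\bar\eta$ in place of $p(y=1)$.

### 5.2 Reproducing a feature selection algorithm

Let $A$ be any algorithm using $n$ labelled examples, with $M$ possible outputs. An output could be a feature subset, or the whole sequence of choices made by a greedy criterion. Let $\varphi_a$ be the probability that $A$ returns $a$, given its input. Define $\tilde A$ to return $a$ with probability proportional to $U_{\varphi_a}^2$.

**Corollary 4** (Known rate: arbitrary selection algorithms) *Under the assumptions of Theorem 3(1),*
$$\sum_a\mathbb E\big(U_{\varphi_a}-\Pr[A=a]\big)^2\le\frac n{\kappa N},\qquad \Pr[\tilde A=a]\le M\Pr[A=a]\quad\text{for every }a.$$

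*Proof* The first bound follows from $\sum_a\operatorname{Var}\varphi_a\le\sum_a\mathbb E\varphi_a=1$. The weights in (3) sum to one, so $\sum_aU_{\varphi_a}=1$ and hence $\sum_aU_{\varphi_a}^2\ge1/M$. Therefore
$$\Pr[\tilde A=a]\le M\,\mathbb EU_{\varphi_a}^2\le M\,\mathbb E\varphi_a^2\le M\,\mathbb E\varphi_a.\qquad\square$$

The first bound estimates the output distribution of $A$ with no dependence on the number of features. The second allows any number of correct answers: if $A$ fails with probability at most $\varepsilon/M$, then $\tilde A$ fails with probability at most $\varepsilon$. Direct evaluation of (3) takes exponential time.

## 6 Conclusions and future work

### 6.1 Summary of contributions

1. In convex models, simple tests determine the worst-case price of incomplete data over all single-target tasks, up to constants (Sect. 3).
2. For binary labels with bounded labelling probabilities, this gives an explicit price and the prior knowledge needed to keep it finite (Sect. 4).
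3. For a known rate and bounded conditional class probability, one exact correction factor serves every statistic (Sect. 5).

### 6.2 Future work

**Efficient procedures** Neither general conversion comes with a polynomial running time. It remains to identify the selection algorithms that admit efficient versions.

**Non-convex mechanisms** A labelling rate that is constant but unknown gives a non-convex model. Theorem 1 applies to its convex hull, but the resulting bound can be pessimistic.

## A Properties of Le Cam's distance

**(A1) Shrinking.** Moving $p$ and $p'$ towards their midpoint, so that their difference is multiplied by $t$, multiplies $D$ by $t^2$. Indeed, $p+p'$ is unchanged.

**(A2) Blanking.** Suppose an observation is kept with probability $\alpha$, independently of its value, and is otherwise replaced by a new blank symbol. Then $D$ is multiplied by $\alpha$.

**(A3) Testing.** Let $B=\sum_z\sqrt{p(z)p'(z)}$. Since $p+p'\le(\sqrt p+\sqrt{p'})^2\le2(p+p')$, we have $1-B\le D\le2(1-B)$. The two errors of the likelihood ratio test on $n$ examples therefore sum to at most $B^n\le e^{-nD/2}$.

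Conversely, a test on $N$ examples with both errors at most $1/3$ requires total variation at least $1/3$. That total variation is at most $\sqrt{1-B^{2N}}\le\sqrt{2ND}$. Hence $N\ge1/(18D)$.

## B Proofs

### B.1 Theorem 1

If $D_P(\theta,\theta')\ge3/n$, then $n$ ideal examples distinguish the pair, by (A3) and $e^{-3/2}<1/3$. At least $1/(18D_Q(\theta,\theta'))$ actual examples are needed. This proves the first inequality. The second holds by definition. The final assertion follows from the third inequality, together with the first applied at $18000n$.

For the third inequality we use three lemmas.

**Lemma 1** *If $0<\lambda<\infty$ and $\lambda\delta\le\omega(\delta)$, then $D_Q\ge\lambda(D_P-\delta)$ on all pairs.*

*Proof* This is trivial if $D_P<\delta$. Otherwise, shrink the pair towards its midpoint by $t=\sqrt{\delta/D_P}$. The new pair lies in $\Theta$ and has ideal distance $\delta$, by (A1). So $t^2D_Q\ge\lambda\delta$, that is, $D_Q\ge\lambda D_P$. □

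Now let $\theta$ have a finitely supported prior on $\Theta$, and let $\xi=\xi(\theta)\in\{-1,1\}$. For data $Z$, write
$$V(Z)=\mathbb E\big[(\mathbb E[\xi\mid Z])^2\big].$$

**Lemma 2** *Put $\bar\xi=\mathbb E\xi$ and $\theta_\pm=\mathbb E\big[(1\pm(\xi-\bar\xi)/2)\,\theta\big]$. Then $\theta_\pm\in\Theta$. For any affine family $R_\theta$ and one observation $Z\sim R_\theta$,*
$$V(Z)=\bar\xi^2+4D(R_{\theta_+},R_{\theta_-}).$$

*Proof* The weights $1\pm(\xi-\bar\xi)/2$ are non-negative and have mean one, so convexity gives $\theta_\pm\in\Theta$. By affinity,
$$R_{\theta_+}+R_{\theta_-}=2\,\mathbb ER_\theta,\qquad R_{\theta_+}-R_{\theta_-}=\mathbb E[(\xi-\bar\xi)R_\theta].$$
Bayes' rule now gives
$$V(Z)-\bar\xi^2=\sum_z\frac{\big(\mathbb E[(\xi-\bar\xi)R_\theta(z)]\big)^2}{\mathbb ER_\theta(z)}=4D(R_{\theta_+},R_{\theta_-}).\qquad\square$$

Take $\lambda$ as in Lemma 1. Put $\alpha=\min(1,\lambda)$ and $\beta=\alpha/\lambda\le1$. Given $\theta$, draw two independent sequences:

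- $Z=(Z_1,\dots,Z_T)$, ideal examples each kept with probability $\alpha$ and otherwise blank;
- $W=(W_1,\dots,W_T)$, actual examples each kept with probability $\beta$ and otherwise blank.

**Lemma 3** $V(W)\ge V(Z)-4T\alpha\delta$.

*Proof* Let $H_i=(W_1,\dots,W_{i-1},Z_{i+1},\dots,Z_T)$. Condition on a value of $H_i$, and apply Lemma 2 to the posterior of $\theta$, once for $W_i$ and once for $Z_i$. The pair $\theta_\pm$ is the same in both applications. By (A2) and Lemma 1, the difference of the two values is
$$4\beta D_Q(\theta_+,\theta_-)-4\alpha D_P(\theta_+,\theta_-)\ge-4\alpha\delta.$$
Averaging gives $V(H_i,W_i)\ge V(H_i,Z_i)-4\alpha\delta$. These inequalities telescope over $i$. □

Fix a task solved to radius $r$ by a procedure $A$ using $n$ ideal examples. Put $\delta=1/(6000n)$. If $\omega(\delta)=0$ there is nothing to prove. Suppose for now that $\omega(\delta)$ is finite, and set
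$$\lambda=\omega(\delta)/\delta,\qquad T=\lceil144n/\alpha\rceil.$$
Then $T\alpha\le145n$, so $4T\alpha\delta<0.1$. Fix a finitely supported prior on $\Theta_0$.

**Step 1: from signs to distances.** For $r>0$, define $k(a,a')=\exp(-\|a-a'\|_1/(20r))$. For $r=0$, define $k(a,a')=\mathbb I[a=a']$. In both cases there is a random function $\sigma:\Omega\to\{-1,1\}$ with $\mathbb E[\sigma(a)\sigma(a')]=k(a,a')$.

For $r=0$, take independent uniform signs. For $r>0$, use the classical random telegraph construction. Place an independent Poisson process of rate $1/(40r)$ on each coordinate axis. Let $\sigma(a)=(-1)^{L(a)}$, where $L(a)$ counts the points between $0$ and $a_j$, summed over the axes $j$. The identity follows from $\mathbb E(-1)^{\mathrm{Poisson}(u)}=e^{-2u}$.

Let $\theta_Z$ be a fresh draw from the posterior given $Z$, and define $\theta_W$ likewise. Then $V(Z)=\mathbb E[\xi(\theta)\xi(\theta_Z)]$, and similarly for $W$. Apply Lemma 3 with $\xi=\sigma\circ\psi$, and average over $\sigma$:
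$$\mathbb E\,k(\psi(\theta),\psi(\theta_W))\ge\mathbb E\,k(\psi(\theta),\psi(\theta_Z))-0.1. \tag{4}$$

**Step 2: the ideal side.** By Chernoff's bound, $Z$ has at least $72n$ non-blank entries, except with probability $e^{-18}$. Run $A$ on 72 disjoint blocks of them, using independent randomness. By Hoeffding's inequality, more than half of the outputs are within $r$ of $\psi(\theta)$, except with probability $e^{-4}$. The total failure probability is below $0.02$.

The pair $(\theta_Z,Z)$ has the same law as $(\theta,Z)$. So the same statement holds, for the same outputs, with $\psi(\theta_Z)$ in place of $\psi(\theta)$. Two strict majorities intersect. Hence $\|\psi(\theta)-\psi(\theta_Z)\|_1\le2r$ with probability at least $0.96$, and
$$\mathbb E\,k(\psi(\theta),\psi(\theta_Z))\ge0.96\,e^{-0.1}>0.86.$$

**Step 3: the actual side.** By (4), $\mathbb E[1-k(\psi(\theta),\psi(\theta_W))]\le0.24$. At distances above $60r$ we have $1-k\ge1-e^{-3}>0.95$. The answer $\psi(\theta_W)$ therefore fails with probability below $0.26$.

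We can generate $W$ from a supply of actual examples. The number consumed has mean
$$T\beta\le\frac{145n}{\lambda}<\frac{0.025}{\omega(\delta)}.$$
By Markov's inequality, $N=\lfloor1/\omega(\delta)\rfloor$ examples run out with probability below $0.025$. Answer arbitrarily in that event. The average error under the prior is then below $1/3$. If $\omega(\delta)=\infty$, the same argument with $\lambda=6000n$ gives $N=0$.

**Step 4: removing the prior.** Randomised procedures on $N$ examples form a compact polytope, and the error at each $\theta$ is linear on it. For each finite $F\subseteq\Theta_0$, von Neumann's minimax theorem gives a procedure with error at most $1/3$ throughout $F$. The closed sets of procedures with error at most $1/3$ at $\theta$ thus have the finite intersection property. By compactness, one procedure works for all of $\Theta_0$. □

### B.2 Proposition 1

**Part 1.** No label is ever recorded. Under $\theta_0$, the feature is uniform on $K$ values and $Y=0$. Under $\theta_H$, it is uniform on a subset $H$ of size $K/2$ and $Y=1$. For two subsets, $D_Q=D_P$. For the pair $(\theta_0,\theta_H)$, we have $D_P=1$ and $D_Q=1/3$.

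One label distinguishes $\theta_0$ from all the $\theta_H$. Now choose $H$ uniformly at random. Given that no value repeats, $N$ unlabelled examples have the same law under both hypotheses. A repeat has probability at most $N^2/K$ under either. The total variation is therefore at most $N^2/K$, and a successful test needs $N^2\ge K/3$.

**Part 2.** Exactly one of $d$ binary features is active, with uniform index $J$. The label is $Y=f(J)$, where the unknown $f$ has at least $d/4$ zeros. We must select a feature $j$ with $f(j)=0$. Four labelled examples contain a negative with probability at least $1-(3/4)^4>2/3$.

Take $N\le\sqrt{d/8}$ positive-unlabelled examples, and draw $f$ uniformly from $\{0,1\}^d$. With probability at least $15/16$, no index repeats. On that event, the posterior probability of $f(j)=1$ is $1$, $3/7$ or $1/2$, according as $j$ appeared labelled, appeared unlabelled, or did not appear. Every procedure therefore has average error at least $\frac{15}{16}\cdot\frac37>0.4$.

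Functions with fewer than $d/4$ zeros have probability at most $e^{-d/8}<0.02$. So the error exceeds $1/3$ for some admissible $f$. □

### B.3 Theorem 2

We prove that, for $0<\delta\le1/4$,
$$\omega(7\delta)\ge\frac{\delta\,\kappa^*(\delta)}{52},\qquad \omega(\delta/40)\le\frac{\delta\,\kappa^*(\delta)}{8}. \tag{5}$$
The theorem follows from Theorem 1, taking $\delta=1/(42000n)$ in the first inequality and $\delta=120/n$ in the second.

**First inequality.** Write $\kappa^*=\kappa^*(\delta)\le1$, and assume it is positive. Fix $\theta,\theta'\in\Theta$ and a point $\mathbf x$ with $\theta(\mathbf x)+\theta'(\mathbf x)>0$. Divide all masses at $\mathbf x$ by this sum.

After this normalisation, let $u_y,u'_y$ be the masses of $(\mathbf x,y)$. Let $v_y,v'_y$ be the masses of $(\mathbf x,y,s=1)$. Put
$$m_y=u_y+u'_y,\qquad d_y=|u_y-u'_y|,\qquad\text{so that } m_0+m_1=1.$$
The normalised contribution of $\mathbf x$ to $2D_P$ is $J=d_0^2/m_0+d_1^2/m_1$. Let $I$ be its normalised contribution to $2D_Q$, a sum over the three values of $\tilde Y$.

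Cauchy–Schwarz over those three values gives $(u_0+u_1-u_0'-u_1')^2\le I$. Hence
$$|d_0-d_1|\le\sqrt I. \tag{6}$$
Also $(v_y-v_y')^2\le I(v_y+v_y')\le Ib_ym_y$. By (1), $|v_y-b_yu_y|\le\rho_yb_yu_y$, and likewise for the primed masses. Whenever $b_y>0$, it follows that
$$d_y\le\sqrt{Im_y/b_y}+\rho_ym_y. \tag{7}$$

Choose $y$ with $t=m_y\le1/2$, and put $z=1-y$. Then $t\ge\gamma$. By (6), $d_z^2/m_z\le4d_y^2+4I$, so
$$J\le3d_y^2/t+4I.$$
If $t<\delta$, then $d_y^2/t\le t<\delta$. Otherwise, one of the two terms in (2) is at least $\kappa^*/2$.

- If it is the first, then $b_y\ge\kappa^*/2$ and $\rho_y^2t\le\delta$. By (7), $d_y^2/t\le4I/\kappa^*+2\delta$.
- If it is the second, then $b_zt\ge\kappa^*/2$ and $\rho_z^2\le\delta t$. By (6) and (7), $d_y\le2\sqrt{I/b_z}+\rho_z$. Hence $d_y^2/t\le16I/\kappa^*+2\delta$.

In every case $J\le52I/\kappa^*+6\delta$. Undo the normalisation and sum over $\mathbf x$. The normalising weights sum to 2, so
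$$D_P\le52D_Q/\kappa^*+6\delta.$$
This proves the first inequality in (5).

**Second inequality.** Fix $y$ and $t$ allowed in (2). Put $z=1-y$ and $h=\sqrt{\delta t}/2\le t/2$. Let one feature $X$ be uniform on $\{0,1\}$, with all other features constant.

Under $\theta$, class $y$ has probability $t$ at both values of $X$, so $X$ is independent of $Y$. Under $\theta'$, that probability becomes $t+h$ at $X=1$. Both laws satisfy the constraint involving $\gamma$, because $t\ge\gamma$ and $t+h\le3/4$. Moreover,
$$D_P\ge\frac14\cdot\frac{h^2}{2t+h}\ge\frac\delta{40}.$$

At $X=0$, label at rates $b_0,b_1$ under both laws. At $X=1$, let $q,q'$ denote the conditional laws of $\tilde Y$. We choose the rates there and bound the three terms $(q-q')^2/(q+q')$.

- *Class $y$.* If $\rho_y^2t>\delta$, use rate $b_y$ under $\theta$ and $b_yt/(t+h)$ under $\theta'$. This is allowed since $h/t<\rho_y$, and it makes the term zero. Otherwise use $b_y$ under both, which gives at most $b_y\delta/8$.
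- *Class $z$.* If $\rho_z^2>\delta t$, use rate $b_z(1-t-h)/(1-t)$ under $\theta$ and $b_z$ under $\theta'$. This is allowed since $h/(1-t)\le2h<\rho_z$, and it makes the term zero. Otherwise use $b_z$ under both, which gives at most $b_zt\delta/3$.
- *Unlabelled.* Here $q+q'\ge1$. The two labelled differences have opposite signs, so this term is at most
$$b_y^2h^2\,\mathbb I[\rho_y^2t\le\delta]+b_z^2h^2\,\mathbb I[\rho_z^2\le\delta t].$$

The three terms sum to at most $\delta/2$ times the expression in braces in (2), and $D_Q$ is a quarter of their sum. Taking the infimum over $y$ and $t$ completes the proof. □

### B.4 Corollaries 2 and 3

For Corollary 2, we evaluate (2) and apply Theorem 2. Write $t_0=\max(\gamma,\delta)$.

**Part 1.** Both indicators equal one, so $\kappa^*=\min(b_0,b_1)+t_0\max(b_0,b_1)$.

**Part 2.** If $\rho_1^2\le\delta t_0$, then $\kappa^*=b_1t_0$. Otherwise, the choice $y=0$, $t=t_0$ gives $\kappa^*=0$.

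**Part 3.** By symmetry, assume $\rho_0\ge\rho_1$. The case $\rho_0=0$ is covered by Part 1. If $\rho_0\rho_1>2\delta$, take $y=0$ and $t=\rho_1/(2\rho_0)\in[\delta,1/2]$. Both indicators vanish, so $\kappa^*=0$.

If $\rho_0\rho_1\le\delta$, consider any $y$ and $t$. Either the first indicator equals one, or $t>\delta/\rho_y^2$ and the second equals one. Thus $\kappa^*\ge b\min(1,\delta/\rho_0^2)$.

Conversely, we always have $\kappa^*\le3b/2$. When $\rho_0^2\ge4\delta$, the choice $y=0$, $t=2\delta/\rho_0^2$ gives $\kappa^*\le2b\delta/\rho_0^2$. Hence $\kappa^*\le6b\min(1,\delta/\rho_0^2)$. □

For Corollary 3, the order $n^{3/2}$ follows from Part 3. Keeping only one surrogate gives the model of Part 2, after exchanging the classes if necessary. Its price is infinite, because $n\rho_0$ and $n\rho_1$ both tend to infinity.

For the labelled examples alone, put $\varepsilon=\rho_0/2$. Under $\theta$, let $(X,Y)$ be uniform on $\{0,1\}^2$, and label the negatives at rate $(1-\varepsilon)/2$. Under $\theta'$, change the two negative masses to $(1\pm\varepsilon)/4$, and label them at rates $(1-\varepsilon)/(2(1\pm\varepsilon))$. Label the positives at rate $1/2$ under both.

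These rates satisfy (1). The labelled set, including its size, has the same law under $\theta$ and $\theta'$. Yet $D_P\ge\varepsilon^2/8\ge3/n$ for large $n$, so $n$ ideal examples distinguish the pair. □

### B.5 Theorem 3

For a function $g$ of one labelled example, define
$$Lg(\mathbf x,\tilde y)=g(\mathbf x,0)+\frac{\tilde y}{b}\big(g(\mathbf x,1)-g(\mathbf x,0)\big).$$
Write $\eta=p(y=1\mid\mathbf x)$. Given $\mathbf x$, the surrogate is Bernoulli with mean $b\eta$. Thus $L$ preserves constants and conditional means given $\mathbf x$. The statistic $U_\varphi$ averages $L^{\otimes n}\varphi$ over distinct indices, so it is unbiased.

Symmetrising $\varphi$ leaves $U_\varphi$ unchanged, does not increase $\operatorname{Var}\varphi$, and preserves the range $[0,1]$. We may therefore take $\varphi$ symmetric. Its Hoeffding decomposition is
$$\varphi=\mathbb E\varphi+\sum_{j=1}^n\ \sum_{F\subseteq[n],\,|F|=j}\varphi_j(z_F),\qquad \operatorname{Var}\varphi=\sum_{j=1}^n\binom nj\|\varphi_j\|^2.$$
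Here $\varphi_j$ is symmetric and has mean zero in each argument, and norms are $L^2$ norms under the relevant product law.

Since $L$ preserves means, $L^{\otimes j}\varphi_j$ has mean zero in each argument under the surrogate law. Its evaluations on different subsets of the $N$ examples are therefore orthogonal. Each $j$-subset occurs in $U_\varphi$ with coefficient $\binom nj/\binom Nj\le(n/N)^j$. Hence
$$\operatorname{Var}U_\varphi\le\sum_{j=1}^n\Big(\frac nN\Big)^j\binom nj\|L^{\otimes j}\varphi_j\|^2. \tag{8}$$

**Part 1.** Put $\Delta=g(\mathbf x,1)-g(\mathbf x,0)$. The function $b(1-\eta)/(1-b\eta)$ is non-increasing in $\eta$, so
$$\operatorname{Var}(Lg\mid\mathbf x)=\frac{\eta(1-b\eta)}b\Delta^2\le\frac{\eta(1-\eta)}\kappa\Delta^2=\frac{\operatorname{Var}(g\mid\mathbf x)}\kappa.$$
The conditional means agree and $\kappa\le1$, so $\|Lg\|^2\le\|g\|^2/\kappa$. Applying this to one argument at a time gives $\|L^{\otimes j}\varphi_j\|^2\le\kappa^{-j}\|\varphi_j\|^2$. Substitute in (8), and use $(n/(\kappa N))^j\le n/(\kappa N)$.

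For optimality, take constant features and let $\varphi$ be the mean label. By the Cramér–Rao inequality, an unbiased estimator of $\eta$ from $N$ Bernoulli$(b\eta)$ variables has variance at least $\eta(1-b\eta)/(bN)$. At $\eta=\bar\eta$, this equals $\frac n{\kappa N}\operatorname{Var}\varphi$.

**Part 2.** Let $g_j\in[0,1]$ be the mean of $\varphi$ over its last $n-j$ arguments. Then $L^{\otimes j}\varphi_j$ is one orthogonal component of $L^{\otimes j}g_j$. Therefore
$$\|L^{\otimes j}\varphi_j\|^2\le\|L^{\otimes j}g_j\|^2\le\Big(\mathbb E\big(|w(0\mid\tilde Y_0)|+|w(1\mid\tilde Y_0)|\big)^2\Big)^j\le(1+4/b)^j\le(5/b)^j.$$
By (8), $\operatorname{Var}U_\varphi\le(1+5n/(bN))^n-1\le\exp(5n^2/(bN))-1$. □
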